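\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\OV}{\textsf{OV}}
\newcommand{\threesum}{\textsf{3-SUM}}
\newcommand{\tO}{\widetilde O}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\view}{\mathsf{view}}
\newcommand{\enc}{\mathsf{enc}}
\newcommand{\polylog}{\operatorname{polylog}}

\title{MapReduce Meets Index Coding:\\
Beating Blocking for Orthogonal Vectors and Other\\
All-Pairs Problems with One Public List}
\author{Claude}
\date{Autonomous unpublished manuscript}

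\begin{document}
\maketitle

\begin{abstract}
The standard way to compare two lists of length $n$ in MapReduce is blocking: cut both lists into pieces that fit in memory and use one machine for each pair of pieces. With memory $\tO(n^\epsilon)$ this takes $n^{2(1-\epsilon)}$ machines, which is the trade-off given by Hajiaghayi, Lattanzi, Seddighin, and Stein for Orthogonal Vectors (OV). We ask whether unrestricted local computation can beat blocking when the comparison has no structure at all.

We show that it can, provided that one of the lists is public, that is, built into the algorithm. Let the input be $n$ words of $c\log n$ bits, where $2\le c\le\polylog n$, and fix an arbitrary predicate. For every fixed $0<\epsilon<1$, we compute the parity of the number of matches of each of $n$ public queries, deterministically and in $O(1)$ rounds, on
\[
O\big(n^{2(1-\epsilon)-\Omega(1/\log^6 c)}\big)
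\]
machines with memory $\tO(n^\epsilon)$. With randomization, the same resources tell us which queries have a match. This applies to OV and to nearest neighbor distances. If $c$ is constant, the number of queries is $n^a$ with $a>1$, and $\epsilon$ is close enough to $1$, then the total memory is near-linear in the output size. The algorithms are not work-efficient, and they do not cover OV on two unrestricted input lists.

The main idea is to code the input in characteristic two and the output in characteristic zero. We join the two codes with a gadget whose dimension is polylogarithmic in the degree of the predicate.
\end{abstract}

\section{Introduction}\label{intro}

Many large data tasks compare each element of one collection with each element of another. Examples include checking new records against a reference database, finding which rules are triggered by a log of events, and applying a fixed matrix to a vector. When neither collection fits on one machine, the usual algorithms replicate the data many times over. This replication, and not the size of the input, then determines how large the cluster must be.

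\paragraph{MapReduce}
We use the standard abstraction of MapReduce~\cite{DG,KSV,GSZ,BKS}. Machines alternate between local computation and rounds of communication. In each round a machine keeps, sends, and receives at most $\tO(n^\epsilon)$ bits, where $\tO$ hides factors polylogarithmic in $n$. Local computation is free: a machine may apply any function to the bits it holds, as in~\cite{BKS,RVW}. The input starts out evenly distributed in index order, and the output may be left distributed. We call data \emph{public} if it is part of the description of the algorithm, and \emph{private} if it is part of the input. We write $\log$ for the binary logarithm.

Hajiaghayi, Lattanzi, Seddighin, and Stein~\cite{HLSS} studied how many machines the central problems of fine-grained complexity need, as a function of $\epsilon$. They obtained $O(n^{2(1-\epsilon)})$ machines for Orthogonal Vectors (\OV) and, when $\epsilon\geq1/2$, for \threesum. They set the goal of approaching the trivial lower bound, at which the machines can just hold the data. They also identified free local computation as the advantage of MapReduce over the PRAM.

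Their algorithm for \OV{} is blocking, and it works for any predicate in place of orthogonality. Blocking is optimal when every pair of elements has to meet on some machine~\cite{ASSU}. The familiar ways to avoid looking at all pairs rely on the structure of a particular predicate. This is true of the polynomial method for \OV~\cite{AWY} and of the recent subquadratic algorithm for \threesum~\cite{AVW}. Lingas~\cite{Lingas} observed that fast protocols with small total memory would need heavy local computation to solve sequentially hard problems. This leaves a basic question.

\begin{quote}
\emph{Can free local computation, with no structure in the predicate, save a polynomial factor over blocking?}
\end{quote}

\paragraph{Results Overview}
We answer this question positively when one list is public. For every predicate on words of $O(\log n)$ bits and every $0<\epsilon<1$, we use polynomially fewer machines than blocking, in a constant number of rounds. The savings in the exponent decay only polylogarithmically with the ratio of the word length to $\log n$. The public list can also be replaced by any list generated from a private seed that fits on one machine. This gives examples in which all the data is private.

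We do not settle the question when both lists are long, private, and unrestricted. In particular, we do not improve the bounds of~\cite{HLSS} for that form of \OV, for \threesum, or for the $(\min,+)$ product. Our savings in the exponent are very small, and our algorithms do more local work than blocking.

\section{Our Results and Techniques}\label{results}

All of our results follow from an algorithm for one problem. The input is a list of words $x_1,\dots,x_n\in\{0,1\}^b$. For every query $q\in[m]$ and every $j\in[n]$, there is an arbitrary public function $F_{q,j}\colon\{0,1\}^b\to\{0,1\}$. The \emph{parity join} asks for the $m$ bits
\[
y_q=\bigoplus_{j=1}^n F_{q,j}(x_j).
\]
The \emph{OR join} is the same problem with $\vee$ in place of $\oplus$. A machine that holds $n^\epsilon$ input words can compute their contribution to every query, but it can send only $\tO(n^\epsilon)$ of these contributions. Blocking therefore uses $(m/n^\epsilon)(n/n^\epsilon)$ machines.

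Throughout the paper $2\le c\le\polylog n$, and for $0<\mu<1$ we write
\[
\delta(\mu,c)=\frac{\delta_0\,\mu}{\log^6(c/\mu)}.
\]
Here $0<\delta_0<1$ is an absolute constant, fixed in the proof of Lemma~\ref{block}. Note that $\delta(\mu,c)<\mu$ and that $\delta(\mu,c)$ increases with $\mu$.

\vspace{0.2cm}
{\noindent\textbf{Theorem~\ref{main}} (restated). \textit{Fix $0<\epsilon<1$ and $a\ge1$. Let $m=\lceil n^a\rceil$, $b\le c\log n+1$, and $\delta=\delta(\min\{\epsilon,a-\epsilon\},c)$. Every parity join with public functions $F_{q,j}$ can be computed deterministically in $O(1)$ rounds, with memory $\tO(n^\epsilon)$, on $O(n^{a-\epsilon}+n^{a+1-2\epsilon-\delta})$ machines. The communication pattern does not depend on the functions $F_{q,j}$.}}
\vspace{0.2cm}

For $m=n$ the bound is $O(n^{2(1-\epsilon)-\delta})$. Machines that compute only parities cannot achieve this, even when $b=1$ and the join is a linear map (Proposition~\ref{linear}).

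We now outline the algorithm. We give each query a \emph{type}. A machine that serves queries of one type receives only a \emph{view} of the input, which is a linear sketch polynomially shorter than the words it summarizes. One machine can thus cover many more words than it could store. The view does not determine the answers, and we recover the missing information in three steps.

First, we write $F_{q,j}$ as a polynomial of degree $D$ over a field of characteristic two. Its value at $x_j$ is then the sum of its values at the other points of any line through $x_j$. We choose lines whose points are linear combinations of input words, and we call these points \emph{shares}. Different types use different lines.

Second, we arrange that every share a type needs but cannot see is visible to many other types. We regard the value of a share as an integer. In a sum over a suitable set of types, the contribution of its owner is mixed only with contributions that the other types can compute and cancel. These sums lie in a space of small dimension over $\Q$, so there are few enough of them to compute by blocking. The change of characteristic is essential, because the decoding divides by two. Section~\ref{gadgetsec} builds a gadget that hides one dimension of the input in this way.

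Third, we take a tensor power of the gadget in Section~\ref{tensorsec}. Each term of the resulting expansion can either be computed from a small view or be assigned to a small space of shared sums.

The main difficulty is the length of the words. An arbitrary function of $c\log n$ bits becomes a polynomial of degree $D$ once we expand the word by a factor of about $n^{c/D}$. The savings in the exponent must therefore decay more slowly than $1/D$, or the expansion cancels them. Our gadget supplies all $D+1$ shares on a line in dimension $O(\log^4 D)$, and the savings decay only polylogarithmically in $D$.

Several ingredients come from earlier work. Evaluating a polynomial through shares on a line is the instance-hiding method of Beaver and Feigenbaum~\cite{BF}, which also underlies Lagrange coded computing~\cite{LCC}. Cancelling known terms from a few shared sums is index coding~\cite{BBJK}. Lubetzky and Stav~\cite{LS} showed that changing the field can greatly shorten an index code, using set systems in the style of Frankl and Wilson~\cite{FW}. The small identity in our gadget is the one that separates the Fano and non-Fano configurations, which Dougherty, Freiling, and Zeger~\cite{DFZ} used in network coding. Splitting an expansion at a threshold appears in~\cite{BGKL,CLP}. Alman and Vassilevska Williams~\cite{AVW} likewise divide the terms of a tensor power to answer queries to a matrix product.

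\begin{table}[t]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
problem & blocking & \# of machines here & \# rounds\\
\hline
parity join, $n$ public queries & $n^{2(1-\epsilon)}$ & $O(n^{2(1-\epsilon)-\delta})$ & $O(1)$\\
(Theorem~\ref{main}) & & &\\
\hline
parity join, $n^a$ public queries, $a>1$, & $n^{a+1-2\epsilon}$ & $O(n^{a-\epsilon})$ & $O(1)$\\
constant $c$, $\epsilon$ near $1$ (Corollary~\ref{tall}) & & &\\
\hline
\OV{} or nearest neighbor distance & $n^{2(1-\epsilon)}$ & $O(n^{2(1-\epsilon)-\delta})$ & $O(1)$\\
for $n$ public vectors (Corollary~\ref{ov}) & & &\\
\hline
three private lists of sizes $n^\epsilon,n^\epsilon,n$, & $n$ & $O(n^\epsilon+n^{1-\delta})$ & $O(1)$\\
$\epsilon\ge1/2$ (Corollary~\ref{three}) & & &\\
\hline
\end{tabular}
\caption{Machines and rounds with memory $\tO(n^\epsilon)$ and words of $c\log n$ bits. For fixed $\epsilon$ we have $\delta=\Omega(1/\log^6c)$. The last two rows are randomized.}
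\label{table}
\end{table}

\subsection{Application to Other Problems}

Random sampling reduces an OR join to logarithmically many parity joins. In Section~\ref{apps} we use this to decide, for each vector of a public list, whether it is orthogonal to some input vector. We also solve the decision version of \OV{} when one list is arbitrary and the other is a private subset of a slightly larger public set. This resembles the preprocessed universes studied for \threesum~\cite{CL}. The proofs never use orthogonality, so they apply equally to edit distance. Table~\ref{table} summarizes the bounds.

The construction also applies outside MapReduce (Appendix~\ref{circuits}). Every parity join with $m=n$ and $b=O(\log n)$ has a depth-two circuit with arbitrary gates and $n^{2-\Omega(1)}$ wires. The closest earlier work that we know concerns linear maps, which have $b=1$. Jukna and Schnitger~\cite{JS} proved that some linear maps need $\Omega(n^2/\log n)$ wires if either layer is linear. They conjectured the same bound for arbitrary gates, and the case $b=1$ of our bound contradicts this conjecture. Ko~\cite{Ko} proved logarithmic cell-probe lower bounds and slightly superlinear wire lower bounds for random linear maps. A recent preprint~\cite{NG} shows that nonlinear gates can reduce the number of gates in a circuit for a linear map. Our subject is arbitrary functions of long words. Treating these directly as linear maps would enlarge the input by a factor of $2^b$.

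\section{Hiding One Dimension}\label{gadgetsec}

Fix an integer $\ell\ge2$, and set
\[
\F=\F_{2^\ell},\qquad D=2^\ell-2,\qquad d=4\ell,\qquad L=8d^3,\qquad k=dL.
\]
We arrange the coordinates $[d]$ in four \emph{rows} of length $\ell$. We choose labels $\alpha_i\in\F$ for $i\in[d]$ so that the labels in each row form a basis of $\F$ over $\F_2$.

The set of \emph{types} is $\cT=[L]^d$. A \emph{plane} is a subset of $\cT$ obtained by fixing all but two coordinates. There are $\binom d2L^{d-2}$ planes, far fewer than there are types. We write $\one_P$ for the indicator function of a set $P$, and $\one_\tau$ for that of a single type $\tau$.

The set of \emph{positions} is $\cJ=[d]\times[L]$. Let $E=\F^{\cJ}$, with standard basis $(e_j)_{j\in\cJ}$, so that $\dim E=k$. We think of a vector in $E$ as the coefficients of a linear combination of $k$ input words. For a type $\sigma$, define
\[
\nu_\sigma(v)=\sum_{i\in[d]}v_{(i,\sigma_i)},\qquad V_\sigma=\ker\nu_\sigma .
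\]
The hyperplane $V_\sigma$ consists of the combinations that $\sigma$ can see. We say that the position $j=(i,t)$ is \emph{hidden} from $\sigma$ if $t=\sigma_i$. If $j$ is not hidden from $\sigma$, then $e_j\in V_\sigma$.

The next lemma draws a line through each hidden position. The line is defined in characteristic two, whereas the functions $W$ and $U$ take rational values.

\begin{lemma}\label{gadget}
Let $j$ be hidden from $\tau$. There is a vector $r=r(\tau,j)\in E$ with the following property. For every $\lambda\in\F\setminus\{0\}$, there are functions $W,U\colon\cT\to\frac12\Z$ such that
\begin{enumerate}
\item[(i)] $\one_\tau=W+U$;
\item[(ii)] $2W$ is an integer combination of indicator functions of planes;
\item[(iii)] if $U(\sigma)\ne0$, then $e_j+\lambda r\in V_\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $j=(i_0,\tau_{i_0})$. Let $G\subset[d]$ be the union of the three rows that do not contain $i_0$, and put
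\[
r=\sum_{i\in G}\alpha_i\big(e_{(i,\tau_i)}+e_j\big).
\]
For a type $\sigma$, let $Z(\sigma)=\{i:\sigma_i\ne\tau_i\}$. If $Z(\sigma)\subseteq G$, then $\sigma_{i_0}=\tau_{i_0}$. Since $\F$ has characteristic two, we then have
\begin{equation}\label{nu}
\nu_\sigma(e_j)=1,\qquad \nu_\sigma(r)=\sum_{i\in Z(\sigma)}\alpha_i .
\end{equation}

Fix $\lambda\neq0$. Each of the three rows in $G$ has a unique subset whose labels add up to $1/\lambda$. Call these subsets $Z_1,Z_2,Z_3$. They are nonempty and disjoint. The labels in $Z_4=Z_1\cup Z_2\cup Z_3$ add up to $3/\lambda=1/\lambda$. By~\eqref{nu},
\begin{equation}\label{sees}
Z(\sigma)\in\{Z_1,Z_2,Z_3,Z_4\}\quad\Longrightarrow\quad \nu_\sigma(e_j+\lambda r)=1+1=0 .
\end{equation}

Define integer weights on the subsets of $[d]$ by
\[
w(\emptyset)=2,\qquad w(Z_1)=w(Z_2)=w(Z_3)=-1,\qquad w(Z_4)=1,
\]
and $w(Z)=0$ for all other $Z$. Each element of $Z_4$ lies in exactly one of $Z_1,Z_2,Z_3$. Hence
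\begin{equation}\label{moments}
\sum_Zw(Z)=0,\qquad\text{and}\qquad\sum_{Z\ni i}w(Z)=0\quad\text{for every }i\in[d].
\end{equation}
Set
\[
W(\sigma)=\tfrac12(-1)^{|Z(\sigma)|}\,w(Z(\sigma)),\qquad U=\one_\tau-W .
\]
This gives (i). Since $W(\tau)=1$, the function $U$ is supported on the types in~\eqref{sees}, which gives (iii).

For (ii), M\"obius inversion on the subsets of $[d]$ gives
\[
2W(\sigma)=\sum_{\Gamma\subseteq[d]}c_\Gamma\cdot[\Gamma\subseteq Z(\sigma)],
\qquad\text{where}\quad c_\Gamma=(-1)^{|\Gamma|}\sum_{Z\subseteq\Gamma}w(Z)\in\Z .
\]
By~\eqref{moments}, we have $c_\Gamma=0$ whenever $|\Gamma|\ge d-1$. If $|\Gamma|\le d-2$, then the condition $\Gamma\subseteq Z(\sigma)$ ignores two coordinates of $\sigma$. The types that satisfy it therefore form a disjoint union of planes.
\end{proof}

\section{Hiding Almost Everything}\label{tensorsec}

We now amplify Lemma~\ref{gadget} until the views are polynomially short. The result is an identity for a \emph{block} of $B$ input words and a \emph{group} of $M$ queries. The identity is additive, which will allow us to sum it over many blocks.

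\begin{lemma}\label{block}
Fix $0<\mu<1$. Let $n$ be sufficiently large, $b\le c\log n+1$, and $\delta=\delta(\mu,c)$. There exist
\begin{itemize}
\item positive integers $B\le M\le n^\mu$ and $h\le\log n$,
\item a family $\cP$ of subsets of $[M]$ with $|\cP|\le\min\{M,\,2Mn^{-\delta}\}$, and
\item for each $\sigma\in[M]$, a map $\view_\sigma$ from $(\{0,1\}^b)^B$ to strings of $\tO(Bn^{-\delta})$ bits,
\end{itemize}
with the following property. For any functions $F_{\sigma,j}\colon\{0,1\}^b\to\{0,1\}$, where $\sigma\in[M]$ and $j\in[B]$, there are integer-valued functions $H_\sigma$ and $C_P$ such that, for all $\sigma$ and all $x=(x_1,\dots,x_B)$,
\begin{equation}\label{identity}
2^h\sum_{j\in[B]}F_{\sigma,j}(x_j)\;\equiv\;H_\sigma\big(\view_\sigma(x)\big)+\sum_{P\in\cP:\ \sigma\in P}C_P(x)\pmod{2^{h+1}} .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Parameters.} With the notation of Section~\ref{gadgetsec}, let
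\[
\gamma=\frac{\mu}{128\,d^5\ln L}.
\]
Take the least $\ell\ge2$ for which $c/D\le\gamma$. Since $D=2^\ell-2$ and $d^5\ln L=O(\ell^6)$, we have $\ell=O(\log(c/\mu))$, with an absolute implied constant. Thus $D\le\polylog n$ and $\gamma=\Omega(\mu/\log^6(c/\mu))$. We fix $\delta_0$ so that $\delta\le\gamma$ always holds. Put
\[
T=\lfloor 8\gamma\ln n\rfloor,\qquad h=2kT,\qquad M=|\cT|^h=L^{dh},\qquad B=|\cJ|^h=k^h .
\]
For large $n$ we have $T\ge1$. As $k=8d^4$, we get $\ln M=16d^5T\ln L\le\mu\ln n$. Also $B\le M$ and $2^h\le M\le n$. Finally,
\begin{equation}\label{tail}
e^{-T/4}\le 2n^{-2\gamma}.
\end{equation}
We identify $[M]$ with $\cT^h$ and $[B]$ with $\cJ^h$. We call the $h$ factors \emph{levels}, and write $\sigma=(\sigma^1,\dots,\sigma^h)$ and $j=(j^1,\dots,j^h)$.

\medskip
\emph{Encoding the words.} Pad a word $z\in\{0,1\}^b$ with zeros and cut it into $D$ pieces $z_1,\dots,z_D$ of $\lceil b/D\rceil$ bits each. Let $\enc(z)\in\F^R$ be the concatenation of the indicator vectors of these pieces. Here
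\[
R=D\,2^{\lceil b/D\rceil}\le4Dn^{c/D}\le4Dn^{\gamma}.
\]
The polynomial
\[
f_{\sigma,j}(u)=\sum_{z\in\{0,1\}^b}F_{\sigma,j}(z)\prod_{s=1}^Du_{s,z_s}
\]
over $\F$ has degree at most $D$, and $f_{\sigma,j}(\enc(z))=F_{\sigma,j}(z)$. For $v\in E^{\otimes h}=\F^{B}$, write
\[
\langle v,x\rangle=\sum_{j\in[B]}v_j\,\enc(x_j)\in\F^R .
\]

\medskip
\emph{The views.} Fix $\sigma\in\cT^h$. At each level $t$, extend a basis of $V_{\sigma^t}$ to a basis of $E$ by one vector, which we call exceptional. Let $\cV_\sigma\subseteq E^{\otimes h}$ be the span of the product basis vectors that have fewer than $T$ exceptional factors. Expanding in this basis shows that
\begin{equation}\label{member}
v_1\otimes\dots\otimes v_h\in\cV_\sigma\quad\text{whenever}\quad \big|\{t:v_t\notin V_{\sigma^t}\}\big|<T .
\end{equation}
In a uniformly random product basis vector, the number of exceptional factors is binomial with mean $h/k=2T$. The Chernoff bound therefore gives $\dim\cV_\sigma\le Be^{-T/4}$.

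Let $\view_\sigma(x)$ list the values $\langle v,x\rangle$ for $v$ in a basis of $\cV_\sigma$. By linearity, it determines $\langle v,x\rangle$ for every $v\in\cV_\sigma$. By~\eqref{tail}, its length in bits is at most
\[
Be^{-T/4}R\,\ell\le8\ell D\,Bn^{-\gamma}=\tO(Bn^{-\delta}).
\]

\medskip
\emph{The family $\cP$.} Let $\cP$ consist of all sets $P_1\times\dots\times P_h\subseteq\cT^h$ in which exactly $T$ factors are planes and the other factors are single types. Using $\binom hT\le(eh/T)^T=(2ek)^T$, we get
\[
\frac{|\cP|}{M}\le\binom hT\Big(\frac{d^2}{2L^2}\Big)^T\le\Big(\frac{ed^3}{L}\Big)^T=\Big(\frac e8\Big)^T\le e^{-T}.
\]
Together with~\eqref{tail}, this proves the bound on $|\cP|$.

\medskip
\emph{The shares.} Fix $\tau\in\cT^h$ and $j\in\cJ^h$. Let $I=I(\tau,j)$ be the set of levels $t$ at which $j^t$ is hidden from $\tau^t$. For $\lambda\in\F^I$, define
\[
\pi_{\tau,j,\lambda}=\pi_1\otimes\dots\otimes\pi_h,\qquad
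\pi_t=\begin{cases}e_{j^t}+\lambda_t\,r(\tau^t,j^t)&\text{if }t\in I,\\ e_{j^t}&\text{if }t\notin I.\end{cases}
\]
The expression $f_{\tau,j}(\langle\pi_{\tau,j,\lambda},x\rangle)$ is a polynomial of degree at most $D$ in each $\lambda_t$. Its value at $\lambda=0$ is $F_{\tau,j}(x_j)$.

Any univariate polynomial of degree at most $D=|\F|-2$ sums to zero over $\F$. In characteristic two, its value at zero thus equals the sum of its values on $\F^*=\F\setminus\{0\}$. Applying this to each $\lambda_t$ in turn gives
\[
F_{\tau,j}(x_j)=\sum_{\lambda\in(\F^*)^I}f_{\tau,j}\big(\langle\pi_{\tau,j,\lambda},x\rangle\big)\qquad\text{in }\F .
\]
If $I$ is empty, the sum has a single term.

We now pass to the integers. Fix an $\F_2$-linear map $\varphi\colon\F\to\F_2$ with $\varphi(1)=1$. Let $g_{\tau,j,\lambda}(x)\in\{0,1\}\subset\Z$ be the representative of $\varphi\big(f_{\tau,j}(\langle\pi_{\tau,j,\lambda},x\rangle)\big)$. Then
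\begin{equation}\label{lift}
F_{\tau,j}(x_j)\equiv\sum_{\lambda\in(\F^*)^I}g_{\tau,j,\lambda}(x)\pmod 2 .
\end{equation}
Note that $g_{\tau,j,\lambda}(x)$ is determined by $\view_\sigma(x)$ whenever $\pi_{\tau,j,\lambda}\in\cV_\sigma$.

\medskip
\emph{Splitting at the threshold.} Fix $\tau$, $j$, and $\lambda\in(\F^*)^I$. For each $t\in I$, let $W_t$ and $U_t$ be the functions that Lemma~\ref{gadget} gives for $\tau^t$, $j^t$, and $\lambda_t$. By part (i) of that lemma, for all $\sigma\in\cT^h$,
\begin{equation}\label{expand}
\one_\tau(\sigma)=\sum_{J\subseteq I}\ \prod_{t\in J}W_t(\sigma^t)\prod_{t\in I\setminus J}U_t(\sigma^t)\prod_{t\notin I}\one_{\tau^t}(\sigma^t).
\end{equation}
Let $\Psi_{\tau,j,\lambda}$ be $2^h$ times the sum of the terms with $|J|<T$. Let $\Phi_{\tau,j,\lambda}$ be $2^h$ times the sum of the remaining terms. Both functions are integer-valued, and
\begin{equation}\label{split}
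2^h\one_\tau=\Psi_{\tau,j,\lambda}+\Phi_{\tau,j,\lambda}.
\end{equation}
They have the following two properties.

\begin{enumerate}
\item[(a)] \emph{If $\Psi_{\tau,j,\lambda}(\sigma)\ne0$, then $\pi_{\tau,j,\lambda}\in\cV_\sigma$.}
Some term of~\eqref{expand} with $|J|<T$ is nonzero at $\sigma$. For $t\in I\setminus J$ we have $U_t(\sigma^t)\ne0$, so $\pi_t\in V_{\sigma^t}$ by Lemma~\ref{gadget}(iii). For $t\notin I$ we have $\sigma^t=\tau^t$, and $j^t$ is not hidden from $\tau^t$. So again $\pi_t\in V_{\sigma^t}$. The claim follows from~\eqref{member}.

\item[(b)] \emph{There are integers $\beta^P_{\tau,j,\lambda}$ with $\Phi_{\tau,j,\lambda}=\sum_{P\in\cP}\beta^P_{\tau,j,\lambda}\one_P$.}
Take a term of~\eqref{expand} with $|J|\ge T$, and double each of its $h$ factors. At $T$ of the levels in $J$, write $2W_t$ as an integer combination of indicators of planes, using Lemma~\ref{gadget}(ii). Every other doubled factor is integer-valued, so it is an integer combination of indicators of single types. Multiplying out gives an integer combination of the functions $\one_P$ with $P\in\cP$.
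\end{enumerate}

\emph{The identity.} Define
\[
H_\sigma=\sum_{\tau,j,\lambda}\Psi_{\tau,j,\lambda}(\sigma)\,g_{\tau,j,\lambda}(x),
\qquad
C_P(x)=\sum_{\tau,j,\lambda}\beta^P_{\tau,j,\lambda}\,g_{\tau,j,\lambda}(x),
\]
where $\lambda$ ranges over $(\F^*)^{I(\tau,j)}$. By (a), $H_\sigma$ depends on $x$ only through $\view_\sigma(x)$. Evaluate~\eqref{split} at $\sigma$, multiply by $g_{\tau,j,\lambda}(x)$, and sum over all $\tau$, $j$, and $\lambda$. By (b), we obtain the integer identity
\[
2^h\sum_{j,\lambda}g_{\sigma,j,\lambda}(x)=H_\sigma+\sum_{P\in\cP:\ \sigma\in P}C_P(x).
\]
By~\eqref{lift}, the left side is congruent to $2^h\sum_jF_{\sigma,j}(x_j)$ modulo $2^{h+1}$.
\end{proof}

\section{Parity Joins}\label{algsec}

In this section we implement identity~\eqref{identity} in MapReduce. Let $S=\lceil n^\epsilon\rceil$. Any fixed rearrangement of data in which each machine sends and receives $\tO(S)$ bits takes one round. We also need two standard operations. We include a proof because the number of machines matters here.

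\begin{lemma}\label{copy}
Let $t\le n^{O(1)}$. Each of the following takes $O(1)$ rounds on $O(t)$ machines with memory $\tO(S)$: copying a string of $\tO(S)$ bits onto $t$ machines, and adding $t$ vectors that each consist of at most $S$ residues of $O(\log n)$ bits.
\end{lemma}

\begin{proof}
Cut the string into $S$ pieces of polylogarithmic length. Suppose that there are currently $t'<t$ copies of each piece, and let $f=\min\{S,\lceil t/t'\rceil\}$. Spread the $St'$ pieces over $ft'\le2t$ machines, with at most $\lceil S/f\rceil$ pieces on each. Every machine then makes $f$ copies of each of its pieces, which is at most $2S$ pieces in all. After $O(1+\log_St)=O(1)$ such steps there are at least $t$ copies of every piece. One more round assembles the strings. To add vectors, run the same pattern backwards and add wherever a piece was copied.
\end{proof}

\begin{theorem}\label{main}
Fix $0<\epsilon<1$ and $a\ge1$. Let $m=\lceil n^a\rceil$, $b\le c\log n+1$, and $\delta=\delta(\min\{\epsilon,a-\epsilon\},c)$. Every parity join with public functions $F_{q,j}$ can be computed deterministically in $O(1)$ rounds, with memory $\tO(n^\epsilon)$, on $O(n^{a-\epsilon}+n^{a+1-2\epsilon-\delta})$ machines. The communication pattern does not depend on the functions $F_{q,j}$.
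\end{theorem}

\begin{proof}
Apply Lemma~\ref{block} with $\mu=\min\{\epsilon,a-\epsilon\}$. Then $B\le M\le S$ and $M=O(m/S)$. By adding dummy words and queries whose functions are zero, we may assume that $B$ divides $n$ and $M$ divides $m$. This at most doubles $n$ and $m$.

Split the input into blocks $x^{(1)},\dots,x^{(n/B)}$ of $B$ words. Split the queries into groups of $M$. A query is then a pair $(p,\sigma)$, where $p$ is its group and $\sigma\in[M]$ is its type. For each group $p$ and block $i$, Lemma~\ref{block} gives functions $H^{p,i}_\sigma$ and $C^{p,i}_P$. The views and the family $\cP$ are the same for all $p$ and $i$. Working modulo $2^{h+1}$, define
\[
\bar H_{p,\sigma}=\sum_iH^{p,i}_\sigma\big(\view_\sigma(x^{(i)})\big),\qquad
\bar C_{p,P}=\sum_iC^{p,i}_P(x^{(i)}).
\]
Each of these residues has $O(\log n)$ bits. Summing~\eqref{identity} over the blocks gives
\begin{equation}\label{decode}
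2^h\,y_{(p,\sigma)}\equiv\bar H_{p,\sigma}+\sum_{P\in\cP:\ \sigma\in P}\bar C_{p,P}\pmod{2^{h+1}} .
\end{equation}

Let
\[
\rho=\big\lceil\min\{n^\delta,n/S\}\big\rceil,\qquad N=\frac mS\cdot\frac n{\rho S}.
\]
Then $N=O(n^{a-\epsilon}+n^{a+1-2\epsilon-\delta})$. Since $\rho\le2n/S$, both $m/S$ and $n/S$ are $O(N)$. We show that $O(N)$ machines suffice.

Divide the input into \emph{chunks} of $\lfloor S/B\rfloor$ consecutive blocks, and divide the chunks into \emph{slabs} of $\rho$ consecutive chunks. The last chunk and the last slab may be smaller. There are $O(n/S)$ chunks, each of which fits on one machine, and $O(n/(\rho S))$ slabs. The $\sigma$-view of a chunk or slab is the list of the values of $\view_\sigma$ on its blocks. The $\sigma$-view of a chunk has $\tO(Sn^{-\delta})=\tO(S/\rho)$ bits. Hence the $\sigma$-view of a whole slab fits on one machine.

\medskip
\emph{Stage 1: the shared sums.} The number of residues $\bar C_{p,P}$ is $(m/M)|\cP|=O(m/\rho)$. We compute them by blocking. Divide them into $O(1+m/(\rho S))$ lists of length at most $S$, and use one machine for each pair of a list and a chunk. That machine receives a copy of the chunk and computes the chunk's contribution to the list. We then add the contributions of all chunks. By Lemma~\ref{copy}, the number of machines is
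\[
O\Big(\frac nS\Big(1+\frac m{\rho S}\Big)\Big)=O(N).
\]

\emph{Stage 2: the views.} Copy each chunk onto $\lceil M/\rho\rceil$ machines, and assign at most $\rho$ types to each copy. Each of these machines computes the views of its chunk for its types, which take $\tO(S)$ bits in total. It sends each view to a machine responsible for that type and for the slab containing the chunk. Afterwards, for each type $\sigma$ and each slab, one machine holds the $\sigma$-view of the slab. Since $M=O(m/S)$, the number of machines is
\[
O\Big(\frac nS\Big(1+\frac M\rho\Big)+M\cdot\frac n{\rho S}\Big)=O(N).
\]

\emph{Stage 3: the local sums.} Divide the queries into \emph{batches} of at most $S$ queries of a common type. This requires at most $m/S+M=O(m/S)$ batches. Use one machine for each pair of a batch and a slab, for a total of $O(N)$ machines. By Lemma~\ref{copy}, we can give each machine the view of its slab for the type of its batch. The machine computes the slab's contribution to $\bar H_{p,\sigma}$ for every query $(p,\sigma)$ in the batch. We then add the contributions of all slabs.

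\medskip
\emph{Stage 4: decoding.} Assign $\lfloor S/M\rfloor$ groups to each of $O(m/S)$ machines. For each of its groups $p$, a machine receives the $M+|\cP|\le2M$ residues $\bar H_{p,\sigma}$ and $\bar C_{p,P}$. It obtains the answers from~\eqref{decode}.

\medskip
Each stage takes $O(1)$ rounds. The functions $F_{q,j}$ affect only the local computations in Stages 1 and 3.
\end{proof}

When there are many queries and the memory is large, the cost of replication disappears. The bound below is optimal up to polylogarithmic factors, because the machines must hold the output.

\begin{corollary}[of Theorem~\ref{main}]\label{tall}
For all constants $c\ge2$ and $a>1$, there is an $\epsilon_0<1$ with the following property. For every fixed $\epsilon\in[\epsilon_0,1)$, every parity join with $\lceil n^a\rceil$ public queries and words of at most $c\log n$ bits can be computed in $O(1)$ rounds on $O(n^{a-\epsilon})$ machines with memory $\tO(n^\epsilon)$.
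\end{corollary}

\begin{proof}
Let $\delta_1=\delta(\min\{1/2,a-1\},c)$ and $\epsilon_0=\max\{1/2,1-\delta_1\}$. For $\epsilon\in[\epsilon_0,1)$, the exponent in Theorem~\ref{main} satisfies $\delta\ge\delta_1\ge1-\epsilon$. Hence the first term of the bound dominates.
\end{proof}

\section{Orthogonal Vectors and Related Problems}\label{apps}

We first pass from parities to minima. The OR join is the special case of a minimum of bits, after complementing them.

\begin{theorem}\label{min}
Let $\epsilon,a,m,\delta$ be as in Theorem~\ref{main}, and let $b\le c\log n$. Let $G_{q,j}\colon\{0,1\}^b\to\{0,\dots,\Delta\}$ be public functions, where $\Delta\le\polylog n$. A randomized algorithm computes $\min_jG_{q,j}(x_j)$ for all $q\in[m]$, with probability at least $1-1/n$, within the bounds of Theorem~\ref{main}. Its communication pattern does not depend on the functions $G_{q,j}$.
\end{theorem}

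\begin{proof}
Append an independent uniform bit $\xi_j$ to each word $x_j$. For each threshold $t\in\{0,\dots,\Delta\}$, compute the parity join
\[
y_{q,t}=\bigoplus_j\ \xi_j\cdot[G_{q,j}(x_j)\le t].
\]
If $t$ is below the minimum for $q$, then $y_{q,t}=0$. Otherwise $y_{q,t}$ is a uniform bit. Repeat this independently $\lceil\log(mn)\rceil$ times. For each $q$, report the least $t$ for which some repetition returned $1$. A given query fails with probability at most $1/(mn)$, and a union bound completes the analysis.

We have run polylogarithmically many parity joins with the same communication pattern. They can share machines and rounds, at the cost of a polylogarithmic factor in memory.
\end{proof}

\begin{corollary}[of Theorem~\ref{min}]\label{ov}
Fix $0<\epsilon<1$, and let $\delta=\delta(\min\{\epsilon,1-\epsilon\},c)$. Let the input be a list $X$ of $n$ binary vectors of dimension at most $c\log n$. The following can be computed with high probability in $O(1)$ rounds with memory $\tO(n^\epsilon)$.
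\begin{enumerate}
\item[(i)] For every vector in a public list of $n$ vectors: whether it is orthogonal to a vector of $X$, and its Hamming distance and edit distance to $X$. This takes $O(n^{2(1-\epsilon)-\delta})$ machines.
\item[(ii)] Whether $A\times X$ contains an orthogonal pair, where $A$ is a private subset of a public set of at most $n^{1+\delta/2}$ vectors, given by its indicator bits. This takes $O(n^{2(1-\epsilon)-\delta/2})$ machines.
\end{enumerate}
\end{corollary}

\begin{proof}
Integer inner products, Hamming distances, and edit distances all lie between $0$ and $c\log n$. Part (i) is therefore Theorem~\ref{min} with $a=1$. The second term of that bound dominates because $\delta<1-\epsilon$.

For part (ii), split the public set into at most $\lceil n^{\delta/2}\rceil$ lists of at most $n$ vectors. Copy $X$ once for each list and run part (i) on all of them in parallel. Then discard the answers outside $A$ and count the remaining positive answers using Lemma~\ref{copy}. The failure probability is $O(n^{\delta/2-1})$.
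\end{proof}

Since the communication pattern is independent of the functions, the functions may depend on a private seed of $\tO(n^\epsilon)$ bits. We simply copy the seed onto every machine first. In the following example, all the data is private.

\begin{corollary}[of Theorem~\ref{min}]\label{three}
Fix $1/2\le\epsilon<1$ and any predicate $\Pi$ on triples of words of at most $c\log n$ bits. Let $\delta=\delta(\epsilon,c)$. The input consists of lists $A_1$ and $A_2$ of at most $n^\epsilon$ words each, and a list $X$ of $n$ words. With high probability, we can decide for every $(u,v)\in A_1\times A_2$ whether some $x\in X$ satisfies $\Pi(u,v,x)$. This takes $O(1)$ rounds on $O(n^\epsilon+n^{1-\delta})$ machines with memory $\tO(n^\epsilon)$.
\end{corollary}

\begin{proof}
Use $(A_1,A_2)$ as the seed and the pairs $(u,v)$ as the queries. Apply Theorem~\ref{min} with $a=2\epsilon$ and $G_{(u,v),j}(x)=1-\Pi(u,v,x)$.
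\end{proof}

For example, suppose that $\Pi(u,v,x)$ says that $x$ is orthogonal to both $u$ and $v$. Then Corollary~\ref{three} computes the Boolean product of two implicitly given matrices, of shapes $n^\epsilon\times n$ and $n\times n^\epsilon$. Its total memory is polynomially smaller than the number of entries in either matrix.

\appendix
\section*{Appendix}

\section{Linear Algorithms Cannot Beat Blocking}\label{linearsec}

Call a MapReduce algorithm \emph{linear} if its communication pattern is fixed and every bit that a machine keeps, sends, or outputs is a fixed parity of the bits it holds. The usual counting argument for linear circuits (see~\cite{JS}) shows that Theorem~\ref{main} needs nonlinear local computation.

\begin{proposition}\label{linear}
Let $r\ge1$ and $\log n\le s\le n$. There is a matrix $A\in\F_2^{n\times n}$ such that every linear $r$-round algorithm for $x\mapsto Ax$ with $s$ bits of memory per machine uses $\Omega(n^2/(rs^2))$ machines.
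\end{proposition}

\begin{proof}
Consider algorithms with at most $N\le n^2$ machines. Each bit held after a round is specified by the machine it came from and by a parity of that machine's $s$ bits. This takes $s+O(\log n)=O(s)$ bits. The final local step costs no more than one further round, and the locations of the inputs and outputs take $O(n\log n)$ bits. The algorithm, and hence its matrix, is therefore described by $O(rNs^2+n\log n)$ bits. There are $2^{n^2}$ matrices, so some matrix requires $N=\Omega(n^2/(rs^2))$.
\end{proof}

\section{Data Structures and Circuits}\label{circuits}

\begin{corollary}[of Lemma~\ref{block}]\label{ds}
Let $\delta=\delta(1/4,c)$, and consider any parity join with $m\ge n$ public queries and $b\le c\log n$.
\begin{enumerate}
\item[(i)] The input can be preprocessed into $\tO(mn^{-\delta}+n^{5/4})$ bits, from which each $y_q$ is determined by $\tO(n^{1-\delta})$ nonadaptive bit probes.
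\item[(ii)] The join is computed by a depth-two circuit with arbitrary Boolean gates and $\tO(mn^{1-\delta})$ wires.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Lemma~\ref{block} with $\mu=1/4$, and form blocks and groups as in the proof of Theorem~\ref{main}. Store the view of every block for every type, which takes $\tO(Mn)=\tO(n^{5/4})$ bits. Also store all the residues $\bar C_{p,P}$, which take $\tO(mn^{-\delta})$ bits. The query $(p,\sigma)$ reads the $\sigma$-views of all blocks and the at most $M\le n^{1/4}$ residues of its group. These are $\tO(n^{1-\delta})$ bits, and by~\eqref{decode} they determine the answer. This proves (i).

For (ii), let the stored bits form the middle layer, and connect each output gate to the bits that its query reads. A bit of a view depends on the $Bb$ input bits of one block, so the views use $\tO(MnB)=\tO(n^{3/2})$ wires. A bit of a residue depends on $nb$ input bits, so the residues use $\tO(mn^{1-\delta})$ wires. The output gates also use $\tO(mn^{1-\delta})$ wires. Since $m\ge n$ and $\delta<1/4$, the total is $\tO(mn^{1-\delta})$.
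\end{proof}

\end{document}
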